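# A SHORT PROOF OF THE INVARIANCE PRINCIPLE FOR THE FIRST STEP OF SYSTEMATIC SAMPLING SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gentil and Rémillard obtained a Brownian limit for the error of systematic sampling selection, for independent and identically distributed particles, a bounded test function, and absolutely continuous weights normalized by a constant. We deduce their theorem, including convergence of the variance, from Doob's inequality and Donsker's theorem for independent variables. The main observation is that the centered error is a forward martingale minus a backward martingale, both already present in its definition. The proof only requires the law of the weights to have no atom.

*Keywords:* Feynman-Kac formulae, systematic sampling, invariance principle, time reversal.

*2020 Mathematics Subject Classification:* Primary 60F17, 65C35. Secondary 60G42.

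## 1. Introduction

Let $\eta_0$ be a probability measure on a measurable space $E$, let $(K_n)_{n\ge1}$ be Markov kernels on $E$, and let $(g_n)_{n\ge1}$ be positive elements of the space $\mathcal B_b(E)$ of bounded measurable functions. The associated Feynman-Kac measures satisfy

$$\eta_n(f)=\frac{\eta_{n-1}(g_nK_nf)}{\eta_{n-1}(g_n)},\qquad f\in\mathcal B_b(E).$$

Particle methods approximate them by alternating selection and mutation. Systematic sampling selection [1] is cheap, since one uniform variable drives the whole selection. The resulting dependence is strong, however, and the method can fail to converge for badly ordered particles [5, 7].

The main theorem of Gentil and Rémillard [6, Theorem 3.2] is an invariance principle for the first selection step. They derive it from general results on a Markov chain built over a random walk on the circle. They diagonalize its kernel, solve a Poisson equation, and apply Birkhoff's ergodic theorem and the martingale invariance principle. This is the method of Gordin and Lifšic [8]. Their calculations can be shortened by solving the Poisson equation with a Neumann series. That version still needs a spectral gap, a law of large numbers for the chain, and an invariance principle for dependent variables.

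The proof below needs none of these, and no Poisson equation. Reading the particles in both directions gives a maximal inequality that holds for every law of the weights. This inequality shows that the error is uniformly close to an ordinary random walk, and both assertions of the theorem follow from that one estimate.

Two ideas are borrowed. Controlling maxima by forward and backward martingales goes back to Lyons and Zheng [10], in the setting of reversible processes. Shifting blocks of a walk modulo 1 to make them independent is due to Schatte [12]; see also [3, 4, 11]. Those papers study sums $\sum h(S_k)$ and use rates of equidistribution to obtain almost sure results. Our contribution is to notice that the two martingales are explicit for systematic sampling, without reversibility. They allow Schatte's coupling to be used with blocks of fixed length and with no rate at all.

Section 2 recalls the selection method and Section 3 states the results. The complete proof of the invariance principle is in Appendix A. Appendix B proves two complements, neither of which is used in Appendix A.

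## 2. Algorithm and selection error

### 2.1. Systematic sampling

Write $\lfloor x\rfloor$ and $\{x\}$ for the integer and fractional parts of $x$. Let the initial particles $\xi_0^1,\xi_0^2,\dots$ be independent with law $\eta_0$, and let $U$ be uniform on $[0,1)$ and independent of them. For $\alpha>0$, put

$$Y_k=g_1(\xi_0^k)/\alpha,\qquad S_0=U,\qquad S_k=U+Y_1+\dots+Y_k .$$

Particle $k$ receives $M^k=\lfloor S_k\rfloor-\lfloor S_{k-1}\rfloor$ copies, which then move independently according to $K_1$.

Starting from $N$ particles, the choice $\alpha=\bar g_1:=N^{-1}\sum_{k\le N}g_1(\xi_0^k)$ produces exactly $N$ copies. The invariance principle of [6] concerns a constant $\alpha$.

### 2.2. The error process

Since $M^k-Y_k=\{S_{k-1}\}-\{S_k\}$, the selection error of the first $n$ particles, tested against $f\in\mathcal B_b(E)$, is

$$T_n=\sum_{k=1}^nX_k\big(\{S_{k-1}\}-\{S_k\}\big),\tag{1}$$

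where $X_k=f(\xi_0^k)$. Define

$$B^N(t)=T_{\lfloor Nt\rfloor}/\sqrt N,\qquad t\in[0,1].\tag{2}$$

Thus $B^N(1)$ is the variable $Z_1^N(f,\alpha)$ of [6].

**Remark 2.1.** In [6] the process is written $Z_1^{\lfloor Nt\rfloor}(f,\alpha)$. The normalization must be read as in (2), since dividing by $\sqrt{\lfloor Nt\rfloor}$ would give the same limiting variance at every $t>0$.

## 3. Results for systematic sampling selection

Throughout, $B$ is a standard Brownian motion and $D([0,1])$ carries the Skorohod topology.

**Theorem 3.1.** *Suppose that the law of $g_1(\xi_0^1)$ has no atom. For every constant $\alpha>0$ and every $f\in\mathcal B_b(E)$, the limit*

$$\sigma^2=\lim_{N\to\infty}\mathbb E\big[B^N(1)^2\big]$$

*exists and is finite, and $B^N$ converges in law to $\sigma B$ in $D([0,1])$.*

This is Theorem A.1 below, applied to the pairs $(X_k,Y_k)$ of Section 2. It contains [6, Theorem 3.2], where $\{g_1(\xi_0^1)\}$ is assumed absolutely continuous, because an atom of $g_1(\xi_0^1)$ would give an atom of its fractional part.

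As in [6], the variance can be written as a series. Set $e_m(s)=e^{2\pi ims}$.

**Proposition 3.1.** *Under the assumptions of Theorem 3.1,*

$$\sigma^2=\frac2{\pi^2}\sum_{m\ge1}\frac{\mathbb E\big[|X_1-c_m|^2\sin^2(\pi mY_1)\big]}{m^2},\qquad c_m=\frac{\mathbb E[X_1(1-e_m(Y_1))]}{\mathbb E[1-e_m(Y_1)]}.\tag{3}$$

*In particular, $\sigma=0$ if and only if $f$ is $\eta_0$-almost surely constant.*

Time reversal also gives a mean square bound when the number of particles is kept fixed.

**Proposition 3.2.** *Take $\alpha=\bar g_1$. For any $\eta_0$, any $f\in\mathcal B_b(E)$ and any $N\ge1$,*

$$\mathbb E\big[(T_N/N)^2\big]\le 9\|f\|_\infty^2/N .$$

**Remark 3.1.** Conjecture 3.1 of [6] asserts, for absolutely continuous $\eta_0$ and $K_n$, that the mean square selection error tends to zero at every step. Proposition 3.2 proves this at the first step, a case left open in [6, Remark 3.3]. We do not prove the conjecture for later steps.

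## Appendix A. Convergence results for a random walk modulo 1

In this appendix $(X_k,Y_k)_{k\ge1}$ are independent random vectors in $\mathbb R^2$. The two coordinates of a pair may be dependent. The variable $U$ is uniform on $[0,1)$ and independent of the pairs, $S_k=U+Y_1+\dots+Y_k$, and $T_n$, $B^N$ are defined by (1) and (2). We write $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$.

We use two classical theorems.

* *Doob's inequality.* A square integrable martingale $(Z_n)$ satisfies $\|\max_{n\le N}|Z_n|\|_2\le2\|Z_N\|_2$.
* *Donsker's theorem* [2, Theorem 14.1]. If $G_1,G_2,\dots$ are i.i.d., centered and square integrable, then $t\mapsto r^{-1/2}\sum_{j\le rt}G_j$ converges in law to $\|G_1\|_2B$ in $D([0,1])$ as $r\to\infty$. (Noninteger $r$ is covered by the time change $t\mapsto rt/\lceil r\rceil$.)

Lebesgue measure is invariant under translation modulo 1. Conditioning on the pairs therefore shows that

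$$\text{each }\{S_n\}\text{ is uniform and independent of the whole sequence }(X_k,Y_k)_{k\ge1}.\tag{4}$$

**Lemma A.1.** *Suppose that $\mathbb EX_k=0$ and $|X_k|\le1$ for all $k$. Let $h_1,\dots,h_N:\mathbb R\to\mathbb C$ be bounded, measurable and 1-periodic, and put $v^2=\sum_{k\le N}\int_0^1|h_k|^2$. Then*

$$\Big\|\max_{n\le N}\Big|\sum_{k=1}^nX_k\big(h_k(S_{k-1})-h_k(S_k)\big)\Big|\,\Big\|_2\le5v .$$

*Proof.* The point $S_{k-1}$ is determined by $U$ and the pairs of index less than $k$. Hence the terms $X_kh_k(S_{k-1})$ are martingale differences, and by (4) their second moments add up to at most $v^2$. By Doob's inequality, they contribute at most $2v$.

Now start from the other end. Modulo 1, the point $S_k=S_N-Y_N-\dots-Y_{k+1}$ is determined by $\{S_N\}$ and the pairs of index greater than $k$. By (4), $X_k$ is independent of this collection. Hence the terms $X_kh_k(S_k)$, taken in the order $k=N,\dots,1$, are also martingale differences.

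The sums $R_n=\sum_{n<k\le N}X_kh_k(S_k)$ thus satisfy $\|R_0\|_2\le v$ and $\|\max_n|R_n|\|_2\le2v$. Since $\sum_{k\le n}X_kh_k(S_k)=R_0-R_n$, these terms contribute at most $3v$. ∎

**Theorem A.1.** *Suppose that the pairs $(X_k,Y_k)$ are i.i.d., that $X_1$ is bounded, and that the law of $Y_1$ has no atom. Then $\|B^N(1)\|_2$ converges to some $\sigma<\infty$, and $B^N$ converges in law to $\sigma B$ in $D([0,1])$.*

*Proof.* Subtracting a constant $c$ from every $X_k$ changes $T_n$ by at most $|c|$, because the difference telescopes. After centering and rescaling, we may assume that $\mathbb EX_1=0$ and $|X_1|\le1$.

*Step 1: equidistribution.* The distribution function $F_q$ of $\{Y_1+\dots+Y_q\}$ is continuous, since $Y_1$ has no atom. For the same reason $e_m(Y_1)$ is not almost surely constant when $m\ne0$. Thus $|\mathbb Ee_m(Y_1)|<1$, and

$$\mathbb Ee_m(Y_1+\dots+Y_q)=\big(\mathbb Ee_m(Y_1)\big)^q\to0\qquad(q\to\infty).$$

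By Weyl's criterion, that is, by density of the trigonometric polynomials, the laws of these sums converge weakly to the uniform law on the circle. So $F_q(x)\to x$ on $[0,1]$, and by monotonicity

$$\Delta_q:=\sup_{0\le x\le1}|F_q(x)-x|\to0 .$$

*Step 2: independent blocks.* Fix $q\ge2$ and cut the indices into periods of length $L=q^2$. Call the first $q$ indices of a period its *gap* and the remaining ones its *block*. For the $j$th period, with $a=(j-1)L$, define

$$\Gamma_j=\{Y_{a+1}+\dots+Y_{a+q}\},\qquad\delta_j=F_q(\Gamma_j)-\Gamma_j,$$

$$G_j=\sum_{k=a+q+1}^{a+L}X_k\big(\{S_{k-1}+\delta_j\}-\{S_k+\delta_j\}\big).$$

Thus $G_j$ is the contribution of the block after the walk has been shifted by $\delta_j$, and $|\delta_j|\le\Delta_q$. It is a fixed function of the pairs in the block and of the shifted starting point

$$V_j=\{S_{a+q}+\delta_j\}=\{S_a+F_q(\Gamma_j)\}.$$

The variable $F_q(\Gamma_j)$ is uniform and depends only on the $j$th gap. Hence $V_j$ is uniform conditionally on $U$ and all the pairs outside that gap. It follows that the law of $G_j$ does not depend on $j$, and that $G_j$ is independent of $\big(U,(X_k,Y_k)_{k\le a}\big)$, which determines $G_1,\dots,G_{j-1}$.

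So the $G_j$ are i.i.d. They are bounded. They are also centered, because each fractional part in $G_j$ has mean $1/2$ given the pairs in the block. Put

$$B_q^N(t)=\frac1{\sqrt N}\sum_{j\le Nt/L}G_j,\qquad\sigma_q=\frac{\|G_1\|_2}{\sqrt L}.$$

As $N\to\infty$, we have $\|B_q^N(1)\|_2\to\sigma_q$, and $B^N_q$ converges in law to $\sigma_qB$ by Donsker's theorem.

*Step 3: the approximation error.* Consider the complete periods contained in $\{1,\dots,N\}$. At the end of the $i$th one, the difference $T_{iL}-(G_1+\dots+G_i)$ splits into two sums of the form in Lemma A.1.

The first comes from the gaps. It has $h_k(s)=\{s\}$ on gaps and $h_k=0$ on blocks. There are at most $N/q$ gap indices, so $v^2\le N/q$.

The second comes from the shifts. It has $h_k(s)=\{s\}-\{s+\delta_j\}$ on the $j$th block and $h_k=0$ on gaps. Condition on the pairs in all the gaps, and replace the unused $X_k$ there by $0$. The $\delta_j$ become constants, while the joint law of $U$ and the pairs in the blocks is unchanged. So the lemma applies conditionally. For $|\delta|\le1$, the function $|\{s\}-\{s+\delta\}|$ equals $1-|\delta|$ on a subinterval of $[0,1)$ of length $|\delta|$, and equals $|\delta|$ elsewhere. Therefore

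$$\int_0^1\big(\{s\}-\{s+\delta\}\big)^2ds=|\delta|(1-|\delta|),$$

and $v^2\le N\Delta_q$ whatever the values in the gaps.

Finally, an incomplete period contributes at most $L$ to $|T_n|$. Altogether,

$$\Big\|\sup_{t\le1}|B^N(t)-B_q^N(t)|\Big\|_2\le\varepsilon_q+\frac L{\sqrt N},\qquad\varepsilon_q:=\frac5{\sqrt q}+5\sqrt{\Delta_q},\tag{5}$$

and $\varepsilon_q\to0$ by Step 1.

*Step 4: conclusion.* By (5),

$$\limsup_{N\to\infty}\big|\,\|B^N(1)\|_2-\sigma_q\big|\le\varepsilon_q\quad\text{for every }q .$$

Hence $\|B^N(1)\|_2$ is a Cauchy sequence, and its limit $\sigma$ satisfies $|\sigma-\sigma_q|\le\varepsilon_q$.

Let $\Phi$ be bounded and 1-Lipschitz for the Skorohod distance, which is at most the uniform distance. Passing from $B^N$ to $B_q^N$, then to $\sigma_qB$, then to $\sigma B$, we get

$$\limsup_{N\to\infty}\big|\mathbb E\Phi(B^N)-\mathbb E\Phi(\sigma B)\big|\le\varepsilon_q+\varepsilon_q\,\mathbb E\sup_{t\le1}|B(t)| .$$

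Let $q\to\infty$. Bounded Lipschitz functions determine convergence in law, so the proof is complete. ∎

**Remark A.1.** The theorem covers walks with no spectral gap. For example, let $Y_1=\sum_{j\ge2}\omega_j/j!$, where the $\omega_j$ are independent and uniform on the set $\{0,1\}$. This law has no atom, yet $\{n!\,Y_1\}\le1/n$, so $\mathbb Ee_{n!}(Y_1)\to1$.

## Appendix B. Results for the variance

*Proof of Proposition 3.1.* Both sides of (3) are unchanged by centering $X_1$ and are quadratic in $X_1$. We may therefore assume that $\mathbb EX_1=0$ and $|X_1|\le1$. For $m\neq0$, let

$$T_N^{(m)}=\sum_{k=1}^NX_k\big(e_m(S_{k-1})-e_m(S_k)\big).$$

Each $T_N^{(m)}$ is $e_m(U)$ times a function of the pairs, so these variables are orthogonal. The expansion $\{s\}=\frac12+\sum_{m\ne0}\frac{i}{2\pi m}e_m(s)$ in $L^2([0,1))$, together with (4), gives

$$\frac{\mathbb ET_N^2}N=\sum_{m\ne0}\frac1{4\pi^2m^2}\,\frac{\|T_N^{(m)}\|_2^2}N .$$

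By Lemma A.1, the last factor is at most $25$. Subtracting $c_m$ from each $X_k$ and telescoping,

$$T_N^{(m)}=\sum_{k=1}^N(X_k-c_m)\big(1-e_m(Y_k)\big)e_m(S_{k-1})+c_m\big(e_m(S_0)-e_m(S_N)\big).$$

The choice of $c_m$ makes the terms of the sum martingale differences, and the remainder is bounded in $N$. Hence

$$\frac{\|T_N^{(m)}\|_2^2}N\to\mathbb E\big|(X_1-c_m)(1-e_m(Y_1))\big|^2=4\,\mathbb E\big[|X_1-c_m|^2\sin^2(\pi mY_1)\big].$$

The limits for $m$ and $-m$ agree, so dominated convergence gives (3).

Since $\sin(\pi Y_1)\ne0$ almost surely, $\sigma=0$ forces $X_1=c_1$ almost surely. Conversely, if $X_1$ is constant then every term of (3) vanishes. ∎

*Proof of Proposition 3.2.* The particles are i.i.d., so listing them in an independent uniformly random order does not change the law of $T_N$. Do so, and condition on the original list. The pairs $(X_k,Y_k)_{k\le N}$ are then a uniform permutation of $N$ fixed pairs with $\sum_kY_k=N$.

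Because $\{S_N\}=\{S_0\}$, subtracting the average of the $X_k$ from each of them leaves $T_N$ unchanged. We may thus assume that $\sum_kX_k=0$, with $\tau^2:=\mathbb EX_k^2\le\|f\|_\infty^2$. Writing $b(s)=\{s\}-\frac12$, so that $|b|\le\frac12$, we have

$$T_N=\sum_{k=1}^NX_kb(S_{k-1})-\sum_{k=1}^NX_kb(S_k).$$

Given $U$ and the first $k-1$ pairs, $X_k$ has mean $\mu_k=(X_k+\dots+X_N)/(N-k+1)$. For $i\ne j$ we have $\mathbb EX_iX_j=-\tau^2/(N-1)\le0$, so $\|\mu_k\|_2\le\tau/\sqrt{N-k+1}$. The terms $(X_k-\mu_k)b(S_{k-1})$ are martingale differences of norm at most $\tau/2$. Therefore

$$\Big\|\sum_{k=1}^NX_kb(S_{k-1})\Big\|_2\le\frac\tau2\sqrt N+\frac\tau2\sum_{j=1}^N\frac1{\sqrt j}\le\frac32\,\tau\sqrt N .$$

Since $S_k=U+N-Y_N-\dots-Y_{k+1}$, the same argument in reverse order gives the same bound for the second sum. Thus $\mathbb ET_N^2\le9N\tau^2\le 9N\|f\|_\infty^2$ conditionally, and hence unconditionally. ∎

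**Remark B.1.** The conditional bound just proved applies to any fixed list of weighted particles that is uniformly shuffled before selection. Systematic sampling in random order is a classical survey design [9]. In [5, Section 3.4], simulations are reported to show that shuffling repairs a counterexample to convergence.
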